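# A short existence proof for a special nonlinear least-squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the asymmetric $S$-function has optimal least-squares parameters, provided the data are positive, lie strictly below the saturation level and satisfy Chebyshev's inequality. This is Scitovski's existence theorem for such data, with its two additional conditions removed. The printed statement of that theorem also admits data on the saturation level. We show that it is false in that generality, and give a necessary and sufficient condition which covers this case.

*Keywords:* Nonlinear least squares; Parameter estimation; Generalized logistic function

## 1. Introduction

Growth towards a saturation level $A>0$ is often modelled by the asymmetric $S$-function (see [6,7])

$$
f(t;b,c)=\frac{A}{(1+b\,\mathrm e^{-c\gamma t})^{1/\gamma}},\qquad b>0,\ c>0. \tag{1.1}
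$$

The asymmetry coefficient $\gamma>0$ and the level $A$ are fixed in advance, and $\gamma=1$ gives the logistic function. The parameters $b$ and $c$ are fitted to data $(p_i,t_i,f_i)$ by least squares. Since they range over a noncompact set, a best fit need not exist.

Scitovski [7, Theorem 2.4] stated sufficient conditions for existence. His argument changes the parameters twice, examines the gradient on three parts of the boundary, and compares the limit of a minimizing sequence with the best constant. Jukić and Scitovski [4] later obtained existence under weaker conditions, and in [5] they treated the logistic function with unknown $A$. The function (1.1) is a monotone transform of a linear function, so it is a quasilinear regression model (see [1]). Jukić [2] gave an elementary existence proof for models of this type.

In this paper we prove existence for data with $0<f_i<A$ that satisfy Chebyshev's inequality (Theorem 2.4). After linearization, the data form a polygon and each model function becomes a line. One shift and one rotation bring any admissible line into a fixed compact family without increasing any residual. The proof therefore needs no minimizing sequence, no limit at infinity and no estimate of the sum of squares.

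The hypothesis on the saturation level is printed in [7] as $f_i\le A$, although Example 2.6 there treats it as strict. **With equality allowed, the theorem is false**, in both of its parts (Examples 2.1 and 3.1). Theorem 2.4 contains the whole of the strict version, and Theorem 3.2 characterizes existence when equality is allowed.

The linearization is classical, and the derivative (2.4) below is essentially formula (2.15) of [7]. What we contribute to the proof is the shift and rotation, which we have not seen applied to this problem. We claim no priority for the existence statement itself. We know [2,4] only from their abstracts, so our step-by-step comparison is with [7].

## 2. Existence of the optimal parameters

Let $(p_i,t_i,f_i)$, $i=1,\dots,m$, be data with $p_i>0$, $f_i>0$ and $t_1<\dots<t_m$. We ask whether the function

$$
F(b,c)=\frac12\sum_{i=1}^m p_i\,[f_i-f(t_i;b,c)]^2 \tag{2.1}
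$$

attains its infimum on $\mathcal B=\{(b,c): b>0,\ c>0\}$. This can fail even for nondecreasing, nonconstant data.

**Example 2.1.** Let $A=2$, $p_i=1$, $(t_i)=(0,1,2,3)$ and $(f_i)=(1,2,2,2)$, with any $\gamma>0$. Since $f(t;b,c)<2$, we have $F>0$ on $\mathcal B$. On the other hand, $F(2^\gamma-1,c)\to0$ as $c\to\infty$. Hence the infimum is not attained.

Put

$$
\omega=\sum_{i=1}^m p_i,\qquad t_p=\frac1\omega\sum_{i=1}^m p_it_i,\qquad f_p=\frac1\omega\sum_{i=1}^m p_if_i .
$$

**Definition 2.2** (see [7]). The data have the *preponderant increase property* if they satisfy Chebyshev's inequality

$$
\sum_{i=1}^m p_i(t_i-t_p)f_i>0. \tag{2.2}
$$

This is inequality (2.3) of [7] divided by $\omega$. It implies $m\ge2$.

**Remark 2.3.** Let $\omega_+$ be the total weight of the data with $t_i\ge t_p$, let $f_p^+$ be the weighted mean of their values $f_i$, and put $D=(f_p^+)^2-(\omega/\omega_+)f_p^2$. Theorem 2.4 of [7] asserts that $F$ has a minimum on $\mathcal B$ if (2.2) holds, all $f_i\le A$, and either

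$$
\text{(I)}\quad D\le0,\qquad\text{or}\qquad\text{(II)}\quad D>0\ \text{ and }\ f_p^++\sqrt D\le A .
$$

In Example 2.1 the sum in (2.2) equals $3/2$ and $D=-17/8$. Thus part (I) fails if $f_i=A$ is allowed. Once this is excluded, neither (I) nor (II) is needed.

**Theorem 2.4.** *Let the data satisfy Chebyshev's inequality (2.2), and let $0<f_i<A$ for $i=1,\dots,m$. Then there exists a pair $(b^\star,c^\star)\in\mathcal B$ which minimizes $F$ on $\mathcal B$.*

**Proof.** The function $S(x)=A(1+\mathrm e^{-\gamma x})^{-1/\gamma}$ maps $\mathbb R$ onto $(0,A)$, and $S'>0$. Writing $b=\mathrm e^{-\gamma a}$ and $\ell(t)=a+ct$, we have

$$
F(b,c)=G(\ell):=\frac12\sum_{i=1}^m p_i\,[f_i-S(\ell(t_i))]^2. \tag{2.3}
$$

So we have to minimize $G$ over the lines of positive slope. We first minimize it over the lines of nonnegative slope.

Let $Y:[t_1,t_m]\to\mathbb R$ be the polygon with vertices $(t_i,S^{-1}(f_i))$, and let $M\ge0$ be an upper bound for the slopes of its sides. If a line $\tilde\ell$ lies between $\ell$ and $Y$ on $[t_1,t_m]$, then each $S(\tilde\ell(t_i))$ lies between $S(\ell(t_i))$ and $f_i$. Hence $G(\tilde\ell)\le G(\ell)$. We apply this twice, starting from any line $\ell$ of slope $c\ge0$.

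*Shift.* If $\ell$ does not meet $Y$, it lies entirely above or entirely below $Y$. Shift it vertically until it first touches $Y$. The new line lies between the old one and $Y$. We may thus assume that $\ell(s)=Y(s)$ for some $s\in[t_1,t_m]$.

*Rotation.* If $c>M$, replace $\ell$ by $\tilde\ell(t)=Y(s)+M(t-s)$. This line again lies between $\ell$ and $Y$, because

$$
Y(t)\le\tilde\ell(t)\le\ell(t)\quad(t\ge s),\qquad \ell(t)\le\tilde\ell(t)\le Y(t)\quad(t\le s).
$$

Consequently, it suffices to minimize $G$ over the lines

$$
t\mapsto Y(s)+c(t-s),\qquad (s,c)\in[t_1,t_m]\times[0,M].
$$

On this compact rectangle $G$ is continuous in $(s,c)$, so a minimizing line $\ell^\star$ exists.

Finally, $\ell^\star$ is not horizontal. Indeed, for every $a\in\mathbb R$, the identity $\sum_i p_i(t_i-t_p)=0$ and (2.2) give

$$
\frac{\mathrm d}{\mathrm dc}\,G\bigl(a+c(t-t_p)\bigr)\Big|_{c=0}=-S'(a)\sum_{i=1}^m p_i(t_i-t_p)f_i<0, \tag{2.4}
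$$

so every horizontal line is improved by a line of small positive slope. Thus $\ell^\star(t)=a^\star+c^\star t$ with $c^\star>0$, and $(\mathrm e^{-\gamma a^\star},c^\star)$ minimizes $F$ on $\mathcal B$. $\square$

**Remark 2.5.** The proof also locates the minimizers. A shift or rotation that changes the line moves at least one value $\ell(t_i)$ strictly closer to $Y(t_i)$, and so strictly decreases $G$. Hence every optimal line meets $Y$, and its slope is at most the largest slope of $Y$. With $q_i=(A/f_i)^\gamma-1$, this says that under the assumptions of Theorem 2.4 every minimizer satisfies

$$
0<c^\star\le\max_{i<m}\frac{\ln(q_i/q_{i+1})}{\gamma\,(t_{i+1}-t_i)},\qquad
\min_i q_i\mathrm e^{c^\star\gamma t_i}\le b^\star\le\max_i q_i\mathrm e^{c^\star\gamma t_i}.
$$

**Example 2.6.** Take the data of [7, Example 2.6]: $p_i=1$, $(t_i)=(1,2,3,4)$ and $(f_i)=(0.5,\,0.5,\,200,\,200)$. They satisfy (2.2), so optimal parameters exist for every $A>200$ and every $\gamma>0$. The failure of the iteration reported there for $200<A<256$ is therefore not due to the absence of a minimizer.

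## 3. Data on the saturation level

This section is not needed for Theorem 2.4. It deals with the remaining case of the printed statement, in which some $f_i$ equals $A$. We first show that part (II) fails as well.

**Example 3.1.** Let $A=10$, $\gamma=1$, $p_i=1$, $(t_i)=(-2,0,1)$ and $(f_i)=(1,1,10)$. The sum in (2.2) equals $12$. Moreover, $D=25/4$ and $f_p^++\sqrt D=8\le A$, so (II) holds. With $r=\mathrm e^c$, the fitted values are

$$
u_1=\frac{10}{1+br^2},\qquad u_2=\frac{10}{1+b},\qquad u_3=\frac{10}{1+b/r}.
$$

Hence $2F(9,c)\to1$ as $c\to\infty$. Suppose that $2F(b,c)\le1$ at some point of $\mathcal B$. Then $u_2\le2$ and $u_3\ge9$. It follows that $b\ge4$, $u_1<5/(2r^2)$ and $10-u_3=u_3b/r\ge36/r$. Therefore

$$
2F(b,c)\ge1-2u_1+(10-u_3)^2>1+\frac{36^2-5}{r^2}>1,
$$

a contradiction. So the infimum of $F$ is $1/2$, and it is not attained.

In Examples 2.1 and 3.1 the fitted curves approach a step located away from $t_p$. The argument in [7] considers only a step at $t_p$, because it assumes that the fitted value at $t_p$ has a limit in the open interval $(0,A)$. To take all steps into account, put

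$$
E_k=\frac12\sum_{i<k}p_if_i^2+\frac12\sum_{i>k}p_i(A-f_i)^2,\qquad E=\min_{1\le k\le m}E_k .
$$

The following criterion is of the "existence level" type used by Demidenko [1] and Jukić [3], and its proof follows the usual pattern for such criteria.

**Theorem 3.2.** *Let the data satisfy (2.2), and let $0<f_i\le A$ for $i=1,\dots,m$. Then $F$ attains its infimum on $\mathcal B$ if and only if $F(b,c)\le E$ for some $(b,c)\in\mathcal B$.*

**Proof.** Formulas (2.3) and (2.4) remain valid. Let $\mu=\inf_{\mathcal B}F$. For fixed $k$ and $a$,

$$
G\bigl(a+c(t-t_k)\bigr)\to E_k+\tfrac12p_k[f_k-S(a)]^2\qquad(c\to\infty).
$$

Since $S(a)$ can be chosen arbitrarily close to $f_k$, we obtain $\mu\le E$. This proves necessity.

Conversely, let $F(b,c)\le E$. If $\mu=E$, then $(b,c)$ is a minimizer. If $\mu<E$, take lines $\ell_n$ of positive slope with $G(\ell_n)\to\mu$. After passing to a subsequence, $\ell_n(t_i)\to z_i\in[-\infty,+\infty]$, where $z_1\le\dots\le z_m$.

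If at most one $z_i$ were finite, there would be an index $k$ with $z_i=-\infty$ for $i<k$ and $z_i=+\infty$ for $i>k$. This would give $\mu\ge E_k\ge E$, which is false. So two of the $z_i$ are finite, and $\ell_n$ converges to a line $\ell^\star$ of nonnegative slope with $G(\ell^\star)=\mu$. By (2.4) its slope is positive. $\square$

**Remark 3.3.** Under the assumptions of Theorem 3.2, a minimizer exists in particular if

$$
\frac12\sum_{i=1}^m p_i(f_i-f_p)^2\le E. \tag{3.1}
$$

Indeed, (2.2) excludes constant data, so $0<f_p<A$. Then (2.4) with $a=S^{-1}(f_p)$ yields a point of $\mathcal B$ at which $F<E$. Thus the printed theorem of [7] becomes true, with $f_i\le A$, when (I) and (II) are replaced by (3.1).
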